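# Non-submodular Weight Controls Persistency and Smoothed Complexity in Binary Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**—Higher-order binary MRFs are commonly minimized by reducing them to a quadratic and running QPBO, which may leave variables unlabeled. Fix, Gruber, Boros and Zabih found experimentally that the number of unlabeled variables tracks the total weight $W$ of the non-submodular edges. We give an exact form of this law. If a common bias $t$ is added to the unary terms, the number of unlabeled variables integrates over $t$ to at most $2W$, whatever the graph, the clique size and the submodular weight. For their reduction and for Ishikawa's, the bound is attained on every input once a suitable submodular term is added. Unless P = NP, no polynomial-time method that outputs persistent labels for all $t$ improves the constant 2. We then give the unary terms independent noise with densities at most $\phi$, and assume that every non-submodular edge touches an original variable, as in both reductions. Fixing an expected number of at most $2\phi W$ variables at their optimal values then makes QPBO label all the others. Moreover, an always-correct algorithm finds the global minimum over $n$ variables and, with probability at least $1-\delta$, uses $2^{O(\phi W)}\cdot O(n\log^4 n/\delta^3)$ graph cuts. Under randomized Gap-ETH this exponent is optimal up to a constant factor.

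## 1 Introduction

Graph cuts reach higher-order MRFs in two stages. A reduction first rewrites the energy as a quadratic with auxiliary variables. QPBO [3], [4], [5] then finds optimal labels for some of the variables. Those labels are always correct, but there may be none of them, so the designer of a reduction needs to know what makes them numerous.

Fix et al. [1] proposed an answer. Their hypergraph reduction labels more pixels than Ishikawa's HOCR [2], and across thousands of fusion moves they found that the labeled fraction falls as the non-submodular weight rises. They present this weight as a heuristic, and note that swapping labels can change it without affecting QPBO. Boros and Gruber [6] similarly call the number of positive terms a vague measure. Generalized Roof Duality (GRD) [7] optimizes an apparently different quantity, the value of a relaxation at its center.

No bound in terms of $W$ can hold for each single instance, since arbitrarily little non-submodular weight can leave everything unlabeled. In this paper we show that $W$ does control inference once the unary terms are allowed to vary. None of our bounds depends on the strength of the submodular edges, except for a patchwise variant in Corollary 3.3. The main results are summarized in figure 1.

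| Unary terms | Guarantee | Lower bound |
|---|---|---|
| Common bias $t$ | The unlabeled count integrates to at most $2W$ (§3) | Attained by QPBO; optimal for parametric persistency methods unless P = NP (§4) |
| Independent noise | QPBO labels everything after at most $2\phi W$ variables, in expectation, are fixed (§5) | |
| Independent noise | Exact minimum in $2^{O(\phi W)}\cdot O(n\log^4 n/\delta^3)$ cuts, with probability $1-\delta$ (§6) | No exponent $o(\phi W)$ under randomized Gap-ETH (§6.3) |

*Fig. 1. Main results. The last two rows assume noise densities at most $\phi$, and that every non-submodular edge has an original variable as an endpoint.*

Section 2 reviews relaxations, reductions and the earlier ideas we use. Section 3 proves the bound $2W$. Section 4 shows that it is exact in the worst case. It also shows that the heuristic of [1] and the objective of GRD measure the same quantity, and that the hypergraph reduction minimizes this quantity on polynomials with positive coefficients. Sections 5 and 6 treat independent noise. Our results are theoretical, and the constants in section 6 are too large for practical use.

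## 2 Related Work

### 2.1 Roof duality and submodular relaxations

Let $\mathbb B=\{0,1\}$, write $|x|=\sum_i x_i$, and let $\mathbf 0,\mathbf 1$ be the constant labelings. A *quadratization* of $f:\mathbb B^n\to\mathbb R$ is a quadratic $g$ with $f(x)=\min_y g(x,y)$. The $x_i$ are the *original* variables. With $p=(x,y)$, write

$$g(p)=g_0(p)+\sum_{ab\in\mathcal P}w_{ab}\,p_ap_b,\qquad W=\sum_{ab\in\mathcal P}w_{ab},$$

where $\mathcal P$ is the set of edges with positive coefficients. The remainder $g_0$ is submodular. QPBO uses one graph cut to minimize

$$G(p,q)=\tfrac12\Big(g_0(p)+g_0(q)+\sum_{ab\in\mathcal P}w_{ab}(p_aq_b+q_ap_b)\Big).$$

Equivalently,

$$G(p,q)=\tfrac12\Big(g(p)+g(q)-\sum_{ab\in\mathcal P}w_{ab}(p_a-q_a)(p_b-q_b)\Big).\tag{1}$$

Following Kolmogorov [8], we call $R:\mathbb B^n\times\mathbb B^n\to\mathbb R$ a *submodular relaxation* if $R(u,v)=R(v,u)$ and $R(u,\mathbf 1-v)$ is submodular in $(u,v)$. Minimizing $G$ over both copies of the auxiliary variables gives such a function, which we call the relaxation of $g$. The relaxations used by GRD also have this form. For any submodular relaxation, each $R(\cdot,v)$ is submodular, and

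$$R(\cdot,v')-R(\cdot,v)\ \text{ is nondecreasing whenever } v\le v'.\tag{2}$$

Variable $i$ is *labeled* $\ell$ if $u_i=v_i=\ell$ in every minimizer of $R$. Let $U(R)$ be the set of unlabeled variables. The persistency theorem [3], [8] says that for any minimizer $(p,q)$ of $G$, some minimizer of $g$ agrees with $p$ wherever $p$ and $q$ agree.

### 2.2 Reduction techniques

A negative monomial on a set $H$ is reduced by the rule of [9],

$$-\prod_{i\in H}x_i=\min_y\ y\Big(|H|-1-\sum_{i\in H}x_i\Big).\tag{3}$$

HOCR reduces each positive monomial separately. For suitable $c_k\in\{1,2\}$,

$$\prod_{i\in H}x_i=\sum_{\{i,j\}\subseteq H}x_ix_j+\min_y\sum_{1\le k<|H|/2}y_k\Big(c_k\Big(2k-\sum_{i\in H}x_i\Big)-1\Big).\tag{4}$$

The hypergraph reduction takes the variables in turn. It collects the nonlinear positive terms containing $x_i$ as $x_iQ(x)$, applies

$$x_iQ(x)=\min_y\ \big[Q(\mathbf 1)\,x_iy+(1-y)Q(x)\big],\tag{5}$$

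and finishes with (3). For $f=\sum_H\alpha_H\prod_{i\in H}x_i$, each nonlinear term with $\alpha_H>0$ adds at most $(|H|-1)\alpha_H$ to $W$ [1].

We call a quadratization *anchored* if every positive edge has an original variable as an endpoint. Both reductions produce anchored quadratizations, and every pairwise energy is an anchored quadratization of itself. By (1), the relaxation of an anchored quadratization satisfies $R(x,x)=f(x)$.

### 2.3 Persistency and perturbed energies

Earlier work finds persistent labels from auxiliary submodular problems [10], computes the most persistency available from a given class of certificates [11], and proves LP relaxations exact on stable Potts instances [12]. We know of no earlier bound on the number of unlabeled variables in terms of $W$.

Lemma 3.1 combines two known ideas. One is the monotonicity of submodular minimizers [13]. The other comes from the random-field Ising model, where integrating over a uniform field relates the disagreement between two boundary conditions to an energy difference [14], [15]. In our use of it, the second copy of the variables in QPBO plays the part of the boundary condition.

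The noise model of sections 5 and 6 is that of Beier and Vöcking [16], who extended the isolation lemma [17] to bound the gap between the best and second-best solutions. Friedlander [18] studies stability radii over 0/1 polytopes under Gaussian noise. These results concern perturbations small enough to leave the whole optimum in place. Lemma 5.1 allows larger ones and bounds the set of exceptions. Its proof is related to Ta-Shma's shifting proof of the isolation lemma [19].

For integer weights, branching on the relaxation takes time exponential in the integrality gap [20]. That bound depends on the granularity of the weights, whereas ours allows real weights. Our algorithm uses submodular upper bounds of the kind used for local search in [21]. Its analysis uses the double sampling argument for $\varepsilon$-nets [22].

## 3 Counting Unlabeled Variables

For a submodular function $s$, let $R\oplus s$ denote the submodular relaxation $R(u,v)+\frac12(s(u)+s(v))$. This is the effect of adding $s$ to the energy, keeping its edges separate from those of $g$. Adding the bias $t$ to every original unary term gives $R_t=R\oplus t|x|$. Define

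$$\operatorname{area}(R)=\int_{-\infty}^{\infty}|U(R_t)|\,dt,\qquad \omega(R)=R(\mathbf 0,\mathbf 0)+R(\mathbf 1,\mathbf 1)-2R(\mathbf 0,\mathbf 1).$$

The integrand is piecewise constant. Note that $\omega(R\oplus s)=\omega(R)$.

**Lemma 3.1:** Let $S^+$ and $S^-$ be submodular, with $\Delta=S^+-S^-$ nondecreasing. Fix a vector $c\ge0$, and let a subscript $t$ denote the addition of $t\langle c,x\rangle$. Let $l_t$ be the least minimizer of $S^+_t$ and $m_t$ the greatest minimizer of $S^-_t$.

(a) If $E$ is any function with $S^+-E$ and $E-S^-$ nondecreasing, then every minimizer $z$ of $E_t$ satisfies $l_t\le z\le m_t$.

(b) $\int\langle c,m_t-l_t\rangle\,dt\le\Delta(\mathbf 1)-\Delta(\mathbf 0)$.

*Proof:* Submodularity, monotonicity of $S^+-E$, and optimality of $z$ give, in that order,

$$S^+_t(l_t\wedge z)-S^+_t(l_t)\le S^+_t(z)-S^+_t(l_t\vee z)\le E_t(z)-E_t(l_t\vee z)\le0 .$$

So $l_t\wedge z$ minimizes $S_t^+$, and $l_t\le z$. Likewise

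$$S^-_t(m_t\vee z)-S^-_t(m_t)\le S^-_t(z)-S^-_t(m_t\wedge z)\le E_t(z)-E_t(m_t\wedge z)\le0,$$

so $z\le m_t$. Taking $E=S^-$ shows that $l_t\le m_t$.

The function $\min S^+_t-\min S^-_t$ is continuous and piecewise linear in $t$, with values in $[\Delta(\mathbf 0),\Delta(\mathbf 1)]$. Except at finitely many points, its derivative is $-\langle c,m_t-l_t\rangle$. Integrating gives (b). □

**Theorem 3.2:** Every submodular relaxation satisfies $\operatorname{area}(R)\le2\omega(R)$. The relaxation of any quadratization satisfies $\omega(R)\le W$, and hence $\operatorname{area}(R)\le 2W$.

*Proof:* Take $S^+=2R(\cdot,\mathbf 1)$, $S^-=2R(\cdot,\mathbf 0)$ and $c=\mathbf 1$. If $(u,v)$ minimizes $R_t$, then $u$ minimizes $E_t$ for $E=2R(\cdot,v)$. By (2), Lemma 3.1 applies and $l_t\le u\le m_t$. By symmetry the same holds for $v$. Every variable on which $l_t$ and $m_t$ agree is therefore labeled, and

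$$\operatorname{area}(R)\le\Delta(\mathbf 1)-\Delta(\mathbf 0)=2\omega(R).$$

For a quadratization, (1) gives $R(x,x)\le f(x)$ and $2R(\mathbf 0,\mathbf 1)\ge f(\mathbf 0)+f(\mathbf 1)-W$. Thus $\omega(R)\le W$. □

In particular, every interval of length $\tau$ contains a bias at which QPBO leaves at most $2W/\tau$ variables unlabeled. The bias may also vary across an image.

**Corollary 3.3:** If $t$ is random with density at most $\phi$, the expected number of unlabeled variables is at most $2\phi W$. More generally, partition the variables of $g$ into patches, and give the original variables of each patch a common bias. If these biases are independent with densities at most $\phi$, the expectation is at most $2\phi(W+\Gamma)$, where $\Gamma$ is the total absolute weight of the negative edges between patches.

*Proof:* The first claim follows from Theorem 3.2. For the second, fix a patch $B$ and the biases of all other patches. If $(p,q)$ minimizes $G$, then $p_B$ minimizes the sum of the terms of $g_0$ inside $B$, the bias, and a linear function determined by $q$ and the rest of $p$.

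Each positive edge inside $B$ contributes to two coefficients of this linear function, and each edge leaving $B$ contributes to one. Every contribution ranges over an interval whose length is the absolute weight of the edge. Define $S^+$ and $S^-$ using the largest and smallest coefficients, and let $c$ indicate the original variables in $B$. By Lemma 3.1, the unlabeled count in $B$ integrates over the bias of $B$ to at most the total length of these intervals. Multiply by $\phi$ and sum over the patches. □

## 4 Worst Case Performance

### 4.1 The bound is attained

Call a submodular function $s$ *simple* if $s+\tau|x|$ has at most two minimizers for every $\tau$. Minimizers are closed under $\wedge$ and $\vee$, so three minimizers would imply three nested ones. This imposes a nontrivial linear equation on the unary terms. Hence $s$ is simple for generic unary terms.

For simple $s$ there are breakpoints $\tau_1<\dots<\tau_k$ and a chain $\mathbf 1=z^0>\dots>z^k=\mathbf 0$ such that $z^{j-1}$ and $z^j$ are the minimizers at $\tau_j$. Elsewhere the minimizer is unique. Let $B_j$ be the block of variables on which $z^{j-1}$ and $z^j$ differ, and put

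$$\omega_j=R(z^{j-1},z^{j-1})+R(z^j,z^j)-2R(z^{j-1},z^j).$$

By (2), $\omega_j\ge0$. For a pairwise energy, (1) shows that $\omega_j$ is the non-submodular weight inside $B_j$.

**Theorem 4.1:** If $R$ is a submodular relaxation and $s$ is simple, then $\operatorname{area}(R\oplus Ks)=2\sum_j\omega_j$ for all sufficiently large $K$.

*Proof:* The *slack* of $x$ at $\tau$ is the amount by which $s(x)+\tau|x|$ exceeds its minimum. A positive continuous function with finitely many linear pieces is bounded away from zero. Apply this to the slack of each labeling off the chain, and to the sum of the slacks of any two non-consecutive members of the chain. We obtain $\gamma>0$ such that, for every $\tau$, all labelings of slack less than $\gamma$ lie in one pair $\{z^{j-1},z^j\}$. If $K\gamma/2>\max R-\min R$, both halves of every minimizer of $(R\oplus Ks)_{K\tau}$ have slack less than $\gamma$.

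Let $V_j(t)$ be the value of $(R\oplus Ks)_t$ at $(z^j,z^j)$. The mixed points $(z^{j-1},z^j)$ and $(z^j,z^{j-1})$ have value $\frac12(V_{j-1}+V_j-\omega_j)$. So everything is labeled outside the intervals

$$I_j=\{t:|V_{j-1}(t)-V_j(t)|\le\omega_j\}.$$

Now $V_{j-1}-V_j$ equals $|B_j|(t-K\tau_j)$ plus a constant independent of $K$. Thus $I_j$ has length $2\omega_j/|B_j|$ and lies within a bounded distance of $K\tau_j$. For large $K$ these intervals are disjoint, and on $I_j$ both $z^{j-1}$ and $z^j$ have slack less than $\gamma$. In the interior of $I_j$ the two mixed points are then the only minimizers, and the unlabeled set is $B_j$. □

So when a generic submodular part dominates a pairwise energy, the area is exactly linear in the non-submodular weights.

**Corollary 4.2:** The maximum of $\operatorname{area}(R\oplus s)$ over submodular $s$ is exactly $2\omega(R)$.

*Proof:* Theorem 3.2 gives the upper bound. The function $\min_{y\in\mathbb B}\sum_i|x_i-y|=\min(|x|,n-|x|)$ is simple, with chain $\mathbf 1>\mathbf 0$. Apply Theorem 4.1. □

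Each round of GRD maximizes $R(\mathbf 0,\mathbf 1)$ over a class of relaxations with $R(x,x)=f(x)$ [7]. By Corollary 4.2, this is the same as minimizing the worst-case area over that class.

For pairwise energies we can account for label swaps, and we need only vary the unary terms. Let $W^*$ be the least non-submodular weight obtainable by replacing some of the variables with their complements.

**Theorem 4.3:** For every pairwise energy, some choice of unary terms gives area at least $2W^*$. If the labels are arranged so that $W=W^*$, the maximum area over all unary terms is exactly $2W$.

*Proof:* Since $2x_ix_j=x_i+x_j-|x_i-x_j|$, we can choose the unary and constant terms so that

$$g(x)=\tfrac12\sum_{w_{ij}<0}|w_{ij}|\,|x_i-x_j|+\tfrac12\sum_{w_{ij}>0}w_{ij}\,(1-|x_i-x_j|),$$

where $w_{ij}$ is the coefficient of $x_ix_j$. Then $2g(x)$ is the non-submodular weight after complementing the variables with $x_i=1$. So $\min g=W^*/2$, while $G(\mathbf 0,\mathbf 1)=0$ by (1).

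The gap $\gamma(t)=\min g_t-\min G_t$ is therefore at least $W^*/2$ at $t=0$. It vanishes for large $|t|$. For all but finitely many $t$, we have $\gamma'(t)=|x|-\frac12(|p|+|q|)$ for any minimizers $x$ of $g_t$ and $(p,q)$ of $G_t$. By persistency we may take $x$ to agree with $p$ wherever $p$ and $q$ agree. Then $|\gamma'(t)|\le\frac12|U(G_t)|$, and the area is at least $2\int|\gamma'|\ge4\gamma(0)\ge2W^*$. Theorem 3.2 gives the upper bound. □

### 4.2 Comparing reductions

**Theorem 4.4:** (a) For HOCR and for the hypergraph reduction, $\omega=W$ on every input.

(b) Suppose $\alpha_H\ge0$ whenever $|H|\ge2$. Every submodular relaxation with $R(x,x)=f(x)$ has

$$\omega(R)\ge\sum_{|H|\ge2}(|H|-1)\alpha_H .$$

The hypergraph reduction attains this bound, while HOCR has $\omega=\sum_H\binom{|H|}2\alpha_H$.

*Proof:* (a) In each of (3), (4) and (5), setting the new variables to 0 is optimal when the old ones are all 0. Setting them to 1 is optimal when the old ones are all 1. Hence $g(\mathbf 0)=f(\mathbf 0)$ and $g(\mathbf 1)=f(\mathbf 1)$. By (1),

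$$2R(\mathbf 0,\mathbf 1)\le2G(\mathbf 0,\mathbf 1)=f(\mathbf 0)+f(\mathbf 1)-W.$$

Since $R(x,x)=f(x)$, we get $\omega\ge W$. Theorem 3.2 gives equality.

(b) Let $e_i$ be the $i$th unit vector. Symmetry and (2) give $2R(\mathbf 1-e_i,\mathbf 1)\le f(\mathbf 1-e_i)+f(\mathbf 1)$. By submodularity of $R(\cdot,\mathbf 1)$,

$$R(\mathbf 0,\mathbf 1)\le f(\mathbf 1)+\sum_i\big(R(\mathbf 1-e_i,\mathbf 1)-f(\mathbf 1)\big)\le f(\mathbf 1)-\tfrac12\sum_H|H|\alpha_H .$$

Substituting into the definition of $\omega$ gives the lower bound. No positive edge is canceled on these inputs, so the values for the two reductions follow from (a), (4) and (5). □

Thus, on positive polynomials whose nonlinear terms have degree $k$, the hypergraph reduction has optimal worst-case area. That of HOCR is larger by exactly the factor $k/2$.

### 4.3 Other polynomial-time methods

A *parametric persistency method* takes a pairwise energy $g$ with rational coefficients and partitions $\mathbb R$ into finitely many intervals with rational endpoints. For each interval it outputs a partial labeling that, for every $t$ in the interval, extends to a minimizer of $g+t|x|$. Its area is the integral of its unlabeled count.

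Area at most $2W$ is achievable in polynomial time. Apply Lemma 3.1 with $E=g$, $S^-=g_0$ and $S^+=g_0+\sum_{ij\in\mathcal P}w_{ij}(x_i+x_j)$, and compute $l_t$ and $m_t$ by parametric max flow [23].

**Theorem 4.5:** Let $0<\varepsilon<2$. If a polynomial-time parametric persistency method always has area at most $(2-\varepsilon)W$, then P = NP.

*Proof:* Fix an integer $q\ge4$ with $2q(q-3)>(2-\varepsilon)(q+1)^2$. Given formulas $\psi_1,\dots,\psi_q$, we show how to discard one of them so that, if any was satisfiable, a satisfiable one remains. This solves SAT by a standard pruning argument: keep a list of formulas, replace each by its two restrictions on the next variable, and prune the list to fewer than $q$ entries.

Build a circuit of AND and NOT gates whose inputs are selectors $s_1,\dots,s_q$ and a truth assignment. It accepts when exactly one $s_j$ is 1 and the assignment satisfies $\psi_j$. Give each of its $m$ wires a variable. Penalize a gate $c=ab$ by $ab-2ac-2bc+3c$ as in [24], a gate $c=1-a$ by $(a+c-1)^2$, and the output $c$ by $1-c$. The sum $P_0$ of these penalties is nonnegative and vanishes exactly on accepting computations.

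Add blocks $B_1,\dots,B_q$ of $m$ new variables each, indexed modulo $q$, so that $n=(q+1)m$. With $x$ denoting all $n$ variables, put

$$P=P_0+\sum_js_j\Big(\sum_{i\in B_j}(1-x_i)+\sum_{i\in B_{j+1}}x_i\Big),\qquad g=\binom{|x|}2+\eta P .$$

Choose a rational $\eta>0$ of polynomial size, small enough that $W\le n^2/2$.

Consider $t\in(-k,-k+1)$ for the integers $k$ with $2m<k\le(q-1)m$. These biases have total length $(q-3)m$. If no block variable were labeled at any of them, the area would be at least $q(q-3)m^2>(2-\varepsilon)W$. So the output labels some $i\in B_b$ at some such $t$.

At this bias, $\binom{|x|}2+t|x|$ is minimized exactly when $|x|=k$. Suppose some $\psi_j$ is satisfiable. Then there is a labeling with $|x|=k$ and $P=0$: take an accepting computation, fill $B_j$, leave $B_{j+1}$ empty, and place the remaining ones in the other $q-2$ blocks. Hence every minimizer has $P=0$ and selects a satisfiable formula. If $i$ is labeled 0, some minimizer does not select $\psi_b$, and we discard $\psi_b$. If it is labeled 1, we discard $\psi_{b-1}$. □

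## 5 Independent Noise

From now on the energy is

$$F(x)=f(x)+\langle h,x\rangle,$$

where $f$ is fixed and the $h_i$ are independent with densities at most $\phi$. Gaussian noise of standard deviation $\sigma$ has $\phi=1/(\sigma\sqrt{2\pi})$. Almost surely $F$ has a unique minimizer $x^*$.

Here the expected unlabeled count need not be $O(\phi W)$. Tie all variables together strongly as in Corollary 4.2, with $f(\mathbf 0)=f(\mathbf 1)$ and $\omega=W=n^{2/3}$. Under standard Gaussian noise, $|\sum_ih_i|<\omega$ with high probability, and QPBO then labels nothing. Yet fixing one variable resolves this instance. We show that a few variables suffice in general.

For weights $d_i\ge0$, write $d(x,z)=\sum_id_i|x_i-z_i|$.

**Lemma 5.1:** For any $f$ and any weights $d_i\ge0$, there is a set $J=J(h)$ such that, almost surely,

$$F(x)>F(x^*)+d(x,x^*)\quad\text{for all }x\ne x^*\text{ with }x_J=x^*_J.\tag{6}$$

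Moreover, $J$ is contained in a random set that includes each $i$ independently, with probability at most $2\phi d_i$.

*Proof:* Let $\Phi_i$ be the distribution function of $h_i$. We use the coordinates $\xi_i=\Phi_i(h_i)$, in which the noise is uniform on $(0,1)^n$, and recover $h_i$ as the $\xi_i$-quantile. Since $\Phi_i$ is $\phi$-Lipschitz, moving $\xi_i$ by $\varepsilon_i=\phi d_i$ moves $h_i$ by at least $d_i$.

Define a map $T_i$ that changes only $\xi_i$. Given the other coordinates, there is a threshold $\theta$ such that $x^*_i=1$ when $h_i<\theta$ and $x^*_i=0$ when $h_i>\theta$. On either side of $\theta$, the whole minimizer is independent of $h_i$. Put $\lambda=\Phi_i(\theta)$. The map $T_i$ rotates the interval $(0,\lambda)$ cyclically by $+\varepsilon_i$, and the interval $(\lambda,1)$ cyclically by $-\varepsilon_i$. It is defined off a null set, and it preserves both the uniform measure and the minimizer.

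Say that $T_i$ *wraps* if $|\xi_i-\lambda|\le\varepsilon_i$. In that case the new $\xi_i$ is within $\varepsilon_i$ of 0 or 1. Otherwise $h_i$ moves by at least $d_i$ against the minimizer: up if $x_i^*=1$, and down if $x_i^*=0$.

Apply $T_1,\dots,T_n$ in order to obtain $\xi'$, with corresponding noise $h'$. Let $J$ be the set of steps that wrap. Then

$$J\subseteq\{i:\min(\xi'_i,1-\xi'_i)\le\varepsilon_i\}.$$

Since $\xi'$ is uniform, this proves the last claim. Also, $x^*$ is still the unique minimizer under $h'$. So for $x\neq x^*$ with $x_J=x^*_J$,

$$0<F(x)-F(x^*)+\langle h'-h,x-x^*\rangle\le F(x)-F(x^*)-d(x,x^*).\qquad□$$

**Theorem 5.2:** Let $g$ be an anchored quadratization of $f$. There is a set $J=J(h)$ with $\mathbb E|J|\le2\phi W$ such that, almost surely, QPBO labels all remaining original variables once $x_J$ is fixed to $x^*_J$.

*Proof:* Assign each positive edge to one original endpoint, and let $d_i$ be the weight assigned to $i$. Then $\sum_id_i=W$. Take $J$ from Lemma 5.1, and let $R$ be the relaxation of the noisy energy.

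In (1), the term of an edge assigned to $i$ vanishes unless $u_i\ne v_i$. Therefore

$$2R(u,v)\ge F(u)+F(v)-d(u,v)\ge\big(F(u)-d(u,x^*)\big)+\big(F(v)-d(v,x^*)\big).$$

If $u_J=v_J=x^*_J$, then by (6) the right side exceeds $2F(x^*)$ unless $u=v=x^*$. Since $R(x^*,x^*)=F(x^*)$, the point $(x^*,x^*)$ is the only minimizer of the restricted relaxation. □

## 6 Exact Minimization

Theorem 5.2 does not say how to find $J$, and exhaustive search would cost $n^{O(\phi W)}$ cuts. We now remove $n$ from the base of the exponential.

**Theorem 6.1:** There is a randomized algorithm that, given an anchored quadratization on $n\ge2$ original variables and any $h$, always returns a minimizer of $F$. If the $h_i$ are independent with densities at most $\phi$, then for every $0<\delta<1$ it uses

$$2^{O(\phi W)}\cdot O(n\log^4n/\delta^3)$$

graph cuts with probability at least $1-\delta$ over $h$ and its own random choices. It does not need to know $\phi$ or $\delta$.

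Through the hypergraph reduction, this applies to every higher-order binary MRF given as a multilinear polynomial. Some assumption like anchoring is needed, since noiseless auxiliary variables could otherwise encode a hard problem at arbitrarily small weight.

### 6.1 Our method

If $W=0$, one cut suffices. Otherwise, assign the positive edges as in Theorem 5.2, and let $d_i$ be the weight assigned to $i$ plus $W/n$. Then $D=\sum_id_i=2W$.

For $z\in\mathbb B^n$, obtain $g^z$ from $g$ by replacing each positive term $w\,x_ip_b$ assigned to $i$ with the linear term $w\,z_ip_b$. The quadratic $g^z$ is submodular and differs from $g$ by at most $d(x,z)$. Put

$$E_z(x)=\min_yg^z(x,y)+\langle h,x\rangle+d(x,z).$$

Then

$$F(x)\le E_z(x)\le F(x)+2d(x,z).\tag{7}$$

For a list $L$ of labelings, let $E_L=\min_{z\in L}E_z$. The function $d(\cdot,z)$ is linear. So $|L|$ cuts suffice to minimize $E_L$ plus any linear function, with any set of variables fixed.

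The algorithm keeps a list $L$ that has a member within distance $r$ of the optimum, and it repeatedly halves $r$. A *pattern* is a labeling of a subset $A$ of the variables.

**Step 1.** Order the variables by their first arrivals in independent Poisson processes of rates $d_i$. Set $L=\{\mathbf 0\}$ and $r=D$.

**Step 2.** Compute $\mu=\min E_L$. Let $A$ run through the prefixes of the order, starting with the empty one. A pattern $a\in\mathbb B^A$ *survives* if

$$\min\{E_L(x):x_A=a\}\le\mu+2r,$$

and its *witness* $x^a$ is a labeling that attains this minimum. Find the survivors by extending those of the previous prefix. Stop at the first prefix where every survivor passes the test

$$\min\{E_L(x)-16\,d(x,x^a):x_A=a\}\ge\mu-6r.\tag{8}$$

**Step 3.** Replace $L$ by the witnesses of the survivors, and halve $r$. If $r\ge W/n$, return to Step 2. Otherwise output the member of $L$ with least energy.

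**Lemma 6.2:** For every $h$, the algorithm returns a minimizer of $F$ after $m=\lfloor\log_22n\rfloor+1$ rounds.

*Proof:* Step 2 ends, because (8) holds when $A$ contains every variable. Fix a minimizer $x^*$. We claim that $L$ always contains some $z$ with $d(z,x^*)\le r$. This holds initially. If it holds at the start of a round, then by (7)

$$F(x^*)\le\mu\le E_L(x^*)\le F(x^*)+2r\le\mu+2r.\tag{9}$$

So $a=x^*_A$ survives. Taking $x=x^*$ in (8) gives $16\,d(x^*,x^a)\le8r$, which is the claim for the next round. At the end $r<\min_id_i$, so $x^*\in L$. □

### 6.2 Running time

Write $\operatorname{ex}(x)=F(x)-\min F$. For a pattern $a$, let $\operatorname{ex}(a)$ be the least excess of a labeling that extends it. For $\beta>0$ define

$$Z(A)=\sum_{a\in\mathbb B^A}e^{-\beta\operatorname{ex}(a)} .$$

**Lemma 6.3:** For every $f$ and every fixed $A$, we have $\mathbb E\,Z(A)^2\le(1+5\phi/\beta)^{|A|}$.

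*Proof:* Condition on the noise outside $A$ and minimize out those variables. We may then assume that $A$ consists of all $k$ variables. We use induction on $k$, over all functions $f$. For $k=0$ we have $Z=1$.

Let $F_0$ and $F_1$ be the restrictions of $F-h_kx_k$ to $x_k=0$ and $x_k=1$. Let $Z_0$ and $Z_1$ be their sums, each taken relative to its own minimum, and put $\theta=\min F_0-\min F_1$. None of these depends on $h_k$. With $s=0$ for $h_k>\theta$ and $s=1$ otherwise,

$$Z=Z_s+e^{-\beta|h_k-\theta|}Z_{1-s}.$$

Let $\hat Z$ be the sum for the function $\min(F_0,F_1+h_k)$. This function is at most $F_s+sh_k$ and has the same minimum, so $Z_s\le\hat Z$. Hence

$$Z^2\le\hat Z^2+2e^{-\beta|h_k-\theta|}Z_0Z_1+e^{-2\beta|h_k-\theta|}Z_{1-s}^2 .$$

Averaged over $h_k$, the last two terms total at most

$$\frac{4\phi}\beta Z_0Z_1+\frac\phi{2\beta}(Z_0^2+Z_1^2)\le\frac{5\phi}{2\beta}(Z_0^2+Z_1^2).$$

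The induction hypothesis applies to $Z_0$, to $Z_1$, and, conditionally on $h_k$, to $\hat Z$. Adding the three bounds completes the proof. □

The next lemma says that a random prefix separates distant labelings of low energy, while having few low-energy patterns.

**Lemma 6.4:** Fix $r,\kappa>0$, and let $A$ be the set of variables that arrive by time $T=32\kappa/r$. With probability at least $1-2e^{320\phi D-4\kappa}$, both of the following hold.

(a) At most $e^{6\kappa}$ patterns on $A$ have excess at most $4r$.

(b) No labelings $x,x'$ that agree on $A$ satisfy both $\operatorname{ex}(x')\le4r$ and $16\,d(x,x')>\operatorname{ex}(x)+4r$.

*Proof:* Take $\beta=\kappa/r$, so that $T=32\beta$. Let $N_i$ count the arrivals of $i$ by time $T$, and let $N'$ be an independent copy of $N$. Put $M=N+N'$ and $\tilde A=\{i:M_i>0\}$. Lemma 6.3 gives

$$\mathbb E\,Z(\tilde A)^2\le\prod_i\Big(1+2Td_i\cdot\frac{5\phi}\beta\Big)\le e^{320\phi D},\tag{10}$$

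and the same bound holds for $A$. The number of patterns in (a) is at most $e^{4\kappa}Z(A)$. By Markov's inequality, (a) fails with probability at most $e^{320\phi D-4\kappa}$.

For (b), consider

$$Y=\sum_{\substack{a,a'\in\mathbb B^{\tilde A}\\ a_A=a'_A}}e^{-\beta(\operatorname{ex}(a)+\operatorname{ex}(a'))}\prod_{i:\,a_i\ne a'_i}2^{M_i}.$$

Given $h$ and $M$, each $i$ lies outside $A$ independently with probability $2^{-M_i}$. The probability that $a$ and $a'$ agree on $A$ therefore cancels the product, and $\mathbb E\,Y=\mathbb E\,Z(\tilde A)^2$.

Now condition instead on values of $h$ and $N$ for which (b) fails. Choose a violating pair $x,x'$ and put $\rho=d(x,x')$. Then $\operatorname{ex}(x)+\operatorname{ex}(x')<16\rho$ and $\rho>r/4$. Keeping only the restrictions of this pair in the sum gives $Y\ge e^{-16\beta\rho}\,2^{X}$, where $X=\sum_{i:\,x_i\ne x'_i}N'_i$ is Poisson with mean $T\rho$. Since $\mathbb E\,2^X=e^{T\rho}$, the conditional mean of $Y$ is at least $e^{16\beta\rho}\ge e^{4\kappa}$. By (10), (b) fails with probability at most $e^{320\phi D-4\kappa}$. □

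*Proof of Theorem 6.1:* Correctness is Lemma 6.2. Put

$$\kappa=80\phi D+\tfrac14\ln(2m/\delta).$$

The $m$ values of $r$ are fixed in advance. So with probability at least $1-\delta$, the conclusions of Lemma 6.4 hold in every round. Assume that they do.

The set $A$ of that lemma is a prefix of the order. By (7) and (9), every witness has excess at most $4r$. If a survivor $a$ failed (8) at this prefix, some $x$ with $x_A=a$ would satisfy

$$F(x)-16\,d(x,x^a)<\mu-6r\le F(x^*)-4r,$$

contradicting (b). Step 2 therefore stops at $A$ or earlier.

Every survivor up to that point is the restriction of a pattern counted in (a). So each prefix has at most $e^{6\kappa}$ survivors, and $|L|\le e^{6\kappa}$ throughout. Each prefix costs $O(e^{12\kappa})$ cuts, and the final evaluation of $F(z)=E_z(z)$ costs one cut for each $z\in L$. The total is

$$O(mn\,e^{12\kappa})=e^{1920\phi W}\cdot O(n\log^4n/\delta^3).\qquad□$$

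### 6.3 The exponent is optimal

Randomized Gap-ETH [25], [26] asserts the following for some $\varepsilon>0$. Among 3-CNF formulas with $N$ variables and $O(N)$ clauses, no randomized algorithm running in time $2^{o(N)}$ distinguishes the satisfiable ones from those in which every assignment violates at least an $\varepsilon$ fraction of the clauses. Below, an algorithm reads the bits of the noise as it needs them.

**Theorem 6.5:** Under randomized Gap-ETH, no algorithm minimizes $F$ with probability $2/3$ in time $2^{o(\phi W)}$ times a polynomial in the size of $g$, for all anchored $g$. This holds even for noise uniform on $[0,1]$.

*Proof:* Take a formula with $C=O(N)$ clauses in which every variable occurs, so that $N\le3C$. Let $f$ be $\lceil4/\varepsilon\rceil$ times the number of violated clauses. This is a cubic polynomial, and its hypergraph reduction has $W=O(N)$. Add uniform noise, for which $\phi=1$.

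The noise changes any energy difference by at most $N$. If the formula is satisfiable, the minimizer of $F$ therefore violates at most $\varepsilon N/4<\varepsilon C$ clauses. Finding this minimizer distinguishes the two cases in time $2^{o(N)}$. □
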